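\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\BS}{\mathbf{BS}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\tg}{\mathbf{t}}
\newcommand{\uu}{\mathbf{u}}
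\newcommand{\vv}{\mathbf{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\title{The least magnetic force on stellarator coils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many coil systems generate the same stellarator field, and they can bear very
different Laplace forces. We determine how far the total force can be lowered
when the current may take any shape inside a prescribed region. Although this
problem is not convex, we prove that its value is that of an explicit convex
problem, and also that of the best lower bound of virial type. The value is the
same for smooth volume currents and for systems of current-sheets, with the
sheet force of Robin and Volpe. Two applications are given. First, in any
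connected coil region, the field can be generated exactly by currents whose
total force is arbitrarily small outside one prescribed ball. Second, for a
plasma of small minor radius $a$, the least force is of order $B^2a^2\log(1/a)$,
against $B^2a$ for a poloidal winding, and we find the sharp constant for a
circular axis. The proof builds load-bearing trusses out of nearly force-free
magnetic fields.
\end{abstract}

\section{Introduction}

A stellarator relies on external coils for almost all of its magnetic field.
The Laplace force $\J\times\B$ on these coils grows with the square of the field,
and is one of the main obstacles to compact, high-field designs.

Coil design often starts from a current-sheet on a Coil Winding Surface (CWS)
\cite{Merkel,Landreman}. Robin and Volpe \cite{RV} gave a rigorous meaning to the
force $\LL(\jj)$ that such a sheet exerts on itself. By penalizing it, they
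lowered the peak force for NCSX by up to 40\%, and they expected further gains
from changing the surface. Force penalties have since been used for filaments
\cite{Hurwitz} and within equilibrium optimization \cite{Fu2}. These problems are
not convex. For a fixed CWS and finitely many harmonics, {\tt QUADCOIL} \cite{Fu}
treats quadratic objectives by Shor's semidefinite relaxation, whose exactness
has to be tested case by case. None of these methods tells how much could be
gained with entirely different coils.

A limit of some kind has long been known. Force-free windings were proposed in
the 1950s \cite{Furth}, but the virial theorem forbids a magnet without any force
\cite{Parker}. This identity has been used to select the pitch of helical
windings \cite{Tsutsui}, and its localized versions give Liouville theorems for
force-free fields \cite{CC}. To our knowledge, it was not known whether bounds of
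this type can be reached, or whether other obstructions exist.

Here we settle this question for the total force, that is, the integral of
$|\J\times\B|$, with arbitrary weights depending on position and direction.
The pointwise semidefinite relaxation is always exact, and virial inequalities
are the only obstruction (Theorem~\ref{th:main}). As a consequence, all but an
arbitrarily small amount of force can be moved into any given ball of the coil
region (Theorem~\ref{th:anchor}). We also obtain the scaling of the least force
with the aspect ratio (Theorem~\ref{th:thin}). These are statements about a
limit: the currents that approach it have very fine structure, and we do not
bound their density or their peak field.

The closest mathematical work is the h-principle of Choffrut and Sz\'ekelyhidi
for steady Euler flows \cite{CS}. Our relaxed fields are analogous to their
subsolutions, and Sec.~\ref{subsec:R} uses their observation that two fields of
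equal modulus can be laminated. Modulated Beltrami waves were used for the Euler
equations by De Lellis and Sz\'ekelyhidi \cite{DS}. Such constructions make the
error in the \emph{stress} small. The force is the divergence of the stress, so we
need one more derivative, and most of the proof serves to gain it. On the way we
use the duality between one-sided trusses and monotone displacements, as in
Bouchitt\'e, Mattei, Milton and Seppecher \cite{BMMS}.

Section~\ref{sec:least} defines the least force and proves the main theorem.
Section~\ref{sec:anchor} applies it to a cost that favors one small region, and
Section~\ref{sec:thin} to stellarators of large aspect ratio.
Section~\ref{sec:summary} summarizes the results and their limitations.

\section{Least Laplace force in a coil region}\label{sec:least}

\subsection{Definition of the least force}

We set $\mu_0=1$ and write $\BS$ for the Biot--Savart operator, normalized by
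$\curl\BS(\J)=\J$. Let $D\subset\R^3$ be an open set, the \emph{coil region}.
Fix a divergence-free current $\J_0\in C_c^\infty(D,\R^3)$ and put
$\B_0=\BS(\J_0)$. A field is \emph{compatible} if it is divergence-free on $\R^3$
and equals $\B_0$ outside a compact subset of $D$. Thus the field outside the
coil region is reproduced exactly.

Two examples should be kept in mind. In the first, $D$ is a thin shell around a
CWS and $\J_0$ is a mollified surface-current. In the second, $D$ is the
complement of a closed solid torus, near which a vacuum target field $\curl\A$ is
given, and $\B_0=\curl(\chi\A)$ for a cutoff $\chi$.

The force density of a smooth field is $\F(\B)=\curl\B\times\B$. For a sheet
$(S,\jj)$, the force per unit area defined in \cite{RV} is
\[
\LL(\jj)=\jj\times\tfrac12(\B^++\B^-),
\]
where $\B^\pm$ are the two traces of $\BS(\jj)$. Among the $L^p$ costs proposed
there, $p=1$ is the natural one once the surface is free. Indeed, sharing a
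current among $N$ neighboring sheets multiplies the area by $N$ and divides the
force per unit area by about $N$.

To allow for different engineering constraints, we fix a family of norms
$|\cdot|_x$ on $\R^3$, continuous in $x\in D$. The \emph{least force} is
\begin{equation}\label{eq:least}
\cF=\inf_{\B\in\cA}\|\F(\B)\|,\qquad \|\f\|=\int_D|\f(x)|_x\,dx,
\end{equation}
where $\cA$ is the set of smooth compatible fields. We ask three questions.
\begin{enumerate}
\item Do current-sheets lead to the same value?
\item Can $\cF$ be computed, in spite of the lack of convexity?
\item Which lower bounds on $\cF$ are sharp?
\end{enumerate}

\subsection{Notations}

\begin{itemize}
\item For a symmetric matrix $M$, $T(M)=M-\frac12(\tr M)I$. Thus
$T(\B\otimes\B)$ is the Maxwell stress, and $\F(\B)=\dive T(\B\otimes\B)$.
Inequalities between matrices are in the sense of quadratic forms.
\item $\cR$ is the set of smooth fields of symmetric matrices $R\ge0$ with
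compact support in $D$.
\item $\cS$ is the set of pairs $(S,\jj)$ such that $\BS(\jj)$ is compatible. Here
$S\subset D$ is a smooth embedded compact surface without boundary, not
necessarily connected, and $\jj$ is smooth, tangent and divergence-free.
\item $E(\uu)$ is the symmetric gradient of a vector field $\uu$, and
$Q(\uu)=\frac12(\dive\uu)I-E(\uu)$. For compactly supported $M$,
\begin{equation}\label{eq:virial}
\int\uu\cdot\dive T(M)=\int Q(\uu):M .
\end{equation}
\item $\cU$ is the set of measurable fields $\uu$ on $D$ such that
\begin{equation}\label{eq:dualball}
\uu(x)\cdot\f\le|\f|_x\qquad\text{for all }x\in D,\ \f\in\R^3.
\end{equation}
\item $|\cdot|$ is the Euclidean norm, and $w(x)=\max_{|\f|=1}|\f|_x$.
\item $\langle\cdot\rangle$ is the average over one or several angles $\theta$.
\item Mollifiers are smooth, radial and nonnegative. By the mean value property,
a compatible field remains compatible after mollification at a small scale.
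\end{itemize}

\subsection{Theorem: computing the least force by convex optimization}

\begin{theorem}\label{th:main}
For every coil region $D$, reference field $\B_0$ and family of norms,
\begin{align}
\cF&=\inf_{(S,\jj)\in\cS}\int_S|\LL(\jj)|_x\,dS\label{eq:sheet}\\
&=\inf_{\B\in\cA,\ R\in\cR}\|\F(\B)+\dive T(R)\|\label{eq:relax}\\
&=\max_{\uu\in\cU,\ Q(\uu)\ge0}\ \inf_{\B\in\cA}\int_D\uu\cdot\F(\B),\label{eq:dual}
\end{align}
where $Q(\uu)\ge0$ is meant in the sense of distributions on $D$.
\end{theorem}

\begin{remark}
In the unknowns $\B$ and $M=\B\otimes\B+R$, Eq.~\ref{eq:relax} minimizes a norm of
the linear expression $\dive T(M)$ under the pointwise constraint
\[
\begin{pmatrix}M&\B\\ \B^{\mathsf T}&1\end{pmatrix}\ge0 .
\]
In Eq.~\ref{eq:dual}, the inner problem is convex and quadratic. For $\uu=x$ its
objective is the magnetic energy $\frac12\int|\B|^2$, which is the classical
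virial theorem. Each admissible $\uu$ thus gives a generalized virial inequality,
and the theorem says that one of them is sharp.
\end{remark}

Section~\ref{subsec:gen} reduces Eqs.~\ref{eq:relax} and \ref{eq:dual} to two
lemmas. The first is proved in Sec.~\ref{subsec:R}, the second in
Secs.~\ref{subsec:walls}--\ref{subsec:assembly}. Equation~\ref{eq:sheet} is treated
in Sec.~\ref{subsec:sheets}.

\subsubsection{Proof: duality and plan}\label{subsec:gen}

For a nonempty convex subset $\mathcal C$ of a normed space, the Hahn--Banach
theorem gives
\begin{equation}\label{eq:HB}
\inf_{f\in\mathcal C}\|f\|=\max_{\|u\|_*\le1}\ \inf_{f\in\mathcal C}u(f).
\end{equation}
The set of all $\F(\B)+\dive T(R)$ is convex, because for
$\B=t\B_1+(1-t)\B_2$,
\[
t\,\B_1\otimes\B_1+(1-t)\,\B_2\otimes\B_2
=\B\otimes\B+t(1-t)(\B_1-\B_2)\otimes(\B_1-\B_2).
\]
We apply Eq.~\ref{eq:HB} to this set and to the norm in Eq.~\ref{eq:least}, whose
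dual unit ball is $\cU$. By Eq.~\ref{eq:virial}, the infimum over $R$ is reached at
$R=0$ if $Q(\uu)\ge0$, and is $-\infty$ otherwise. Hence the right-hand sides of
Eqs.~\ref{eq:relax} and \ref{eq:dual} are equal. They are at most $\cF$, and the
issue is the opposite inequality.

Let $\cM$ be the set of all maps $\uu:D\to\R^3$ that satisfy
Eq.~\ref{eq:dualball} and are \emph{monotone}:
\[
(\uu(x)-\uu(y))\cdot(x-y)\ge0\qquad\text{whenever }[x,y]\subset D .
\]
Part (a) of the next lemma shows that they are locally Riemann integrable. For
bounded $\f$ with compact support in $D$, we can therefore define
\[
\Lambda(\f)=\sup_{\uu\in\cM}\int\uu\cdot\f\ \le\ \|\f\|.
\]
This functional is subadditive. It measures the part of a load $\f$ that cannot
be balanced by bars in compression.

\begin{lemma}\label{lem:mono}
Let $K\subset D$ be compact. There is a constant $C$ such that:
\begin{itemize}
\item[(a)] For small $h$ and all $\uu\in\cM$, $\sum_Vh^3\osc_V\uu\le C\sqrt h$. The
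sum is over the closed cubes $V$ of the grid of step $h$ that meet $K$.
\item[(b)] If $\sigma$ is a smooth symmetric matrix field supported in $K$, and
$\sigma\ge-\eps I$ with $\eps>0$, then $\Lambda(\dive\sigma)\le C\eps$.
\item[(c)] If $\f_\lambda$ is uniformly bounded, supported in $K$ and tends weakly
to $0$, then $\Lambda(\f_\lambda)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a) we may assume that $K$ is a box. The maps in $\cM$ are uniformly bounded
near $K$. Let $N=\lceil h^{-1/2}\rceil$, let $x_V$ be the center of $V$ and let
$\e$ be a coordinate vector. For $y\in V$, monotonicity gives
\[
\uu(x_V-Nh\e)\cdot\e-C/N\ \le\ \uu(y)\cdot\e\ \le\ \uu(x_V+Nh\e)\cdot\e+C/N .
\]
Along a row of cubes parallel to $\e$, the sum of the differences
$\uu(x_V+Nh\e)-\uu(x_V-Nh\e)$ telescopes and is $O(N)$. There are $O(h^{-2})$ rows,
so the sum in (a) is at most $C(Nh+1/N)$.

Mollifications of $\uu$ are locally monotone. Hence $E(\uu)$ is a nonnegative
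matrix-valued measure. Its trace has mass at most
$\int\chi\dive\uu=-\int\uu\cdot\nabla\chi\le C$ on $K$, where $\chi$ is a cutoff.
As $\int\uu\cdot\dive\sigma=-\int\sigma:E(\uu)$, (b) follows.

For (c), replace $\uu$ by $\uu(x_V)$ on each cube. By (a) the error is $O(\sqrt h)$,
uniformly in $\uu$ and $\lambda$, and each $\int_V\f_\lambda$ tends to $0$.
\end{proof}

\begin{lemma}\label{lem:R}
For $\B\in\cA$, $R\in\cR$ and $\eps>0$, there is $\B'\in\cA$ such that
\[
\Lambda\big(\F(\B')-\F(\B)-\dive T(R)\big)\le\eps .
\]
\end{lemma}

\begin{lemma}\label{lem:core}
For every $\B\in\cA$, we have $\cF\le\Lambda(\F(\B))$.
\end{lemma}

Together these give
$\cF\le\Lambda(\F(\B'))\le\|\F(\B)+\dive T(R)\|+\eps$, as required.

Lemma~\ref{lem:core} is the main step. It says that the current itself can do the
work of any structure in compression. The model for a bar is the force-free field
$a(\cos\lambda z,-\sin\lambda z,0)$, whose mean stress is the pure compression
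$-\frac12a^2\e_z\otimes\e_z$. We shall attach such bars to the given field, and
join them to each other, at an arbitrarily small cost in force.

\subsubsection{Proof: removing the matrix field $R$}\label{subsec:R}

We prove Lemma~\ref{lem:R}. Using a fine partition of unity, we can approximate $R$
uniformly by a finite sum of terms $r\,\e\otimes\e$, with $\e$ a constant unit
vector and $0\le r\in C_c^\infty(D)$. By Lemma~\ref{lem:mono}(b) and
subadditivity, it suffices to treat one such term. Below, $C$ is independent of
$\eps$.

Cover $\supp r$ by small open cubes $V_i$, with each point in at most eight of
them. If they are small enough, there are constant unit vectors $\n_i\perp\e$ with
$|\B\cdot\n_i|\le\eps$ on $V_i$. Write $r=\sum r_i$ with
$0\le r_i\in C_c^\infty(V_i)$. We modify the field in each $V_i$ in turn. Every
modification is parallel to $\e$ up to an arbitrarily small uniform error. So the
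field $\hat\B$ obtained before step $i$ satisfies $|\hat\B\cdot\n_i|\le2\eps$ on
$V_i$.

Put $b=\hat\B\cdot\e$. The roots of $t^2+2bt=r_i$ satisfy $t_-\le0\le t_+$. Let
$t_0(x,\theta)$ equal $t_+$ on an initial interval of $[0,2\pi)$ and $t_-$ on the
rest, with lengths such that $\langle t_0\rangle=0$. Then
$\langle t_0^2\rangle=r_i$, and $x\mapsto t_0(x,\cdot)$ is continuous into $L^2$.
Mollify $t_0$ in $(x,\theta)$. Since $t^2+2bt$ is convex in $t$, we obtain a smooth
periodic function $t$, compactly supported in $V_i$, with
\begin{equation}\label{eq:t}
\langle t\rangle=0,\qquad|\langle t^2\rangle-r_i|\le\eps,\qquad t^2+2bt\le r_i+\eps .
\end{equation}
Let $t_1$ be its primitive in $\theta$ with zero mean, and set
\[
\hat\B'=\hat\B+\lambda^{-1}\curl\big(t_1(x,\lambda\n_i\cdot x)\,\e\times\n_i\big)
=\hat\B+t\,\e+O(1/\lambda).
\]
By Eq.~\ref{eq:t}, $|\hat\B'|^2\le|\hat\B|^2+r_i+2\eps$ for large $\lambda$. As each
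point is modified at most eight times, all the fields are bounded by $C$.

Let $\mathbf p$ be the projection of $\hat\B$ on $\n_i^\perp$. Expanding, we find
\begin{gather*}
T\big(\hat\B'\otimes\hat\B'-\hat\B\otimes\hat\B-r_i\,\e\otimes\e\big)
=\sigma_i(x,\lambda\n_i\cdot x)+\tfrac12(r_i-2bt-t^2)I+\sigma_i',\\
\sigma_i=t\,(\mathbf p\otimes\e+\e\otimes\mathbf p)+(t^2-\langle t^2\rangle)\,\e\otimes\e,
\end{gather*}
where $|\sigma_i'|\le C\eps$ for large $\lambda$, and all terms are supported in
$V_i$. We have $\sigma_i\n_i=0$ and $\langle\sigma_i\rangle=0$. Hence the divergence
of the first term is bounded and tends weakly to $0$. By
Lemma~\ref{lem:mono}(c), its contribution to $\Lambda$ is arbitrarily small. The
other terms, summed over $i$, are bounded below by $-C\eps I$.
Lemma~\ref{lem:mono}(b) completes the proof of Lemma~\ref{lem:R}.

\subsubsection{Proof: moving the force onto flat walls}\label{subsec:walls}

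We now fix $\B\in\cA$ and a small $\eps>0$, and begin the proof of
Lemma~\ref{lem:core}. Until its end, $C$ depends only on $\B$, $D$ and the norms.
Constants in $O(\cdot)$ may depend on the parameters already chosen.

Call a compatible field \emph{piecewise smooth} if it is smooth outside finitely
many disjoint closed flat discs in $D$, its \emph{walls}, and is smooth from both
sides up to the plane of each wall, near that wall. For such a field $\B'$, let
\[
\cE(\B')=\int_{D\setminus\text{walls}}|\F(\B')|_x\,dx
+\int_{\text{walls}}w\,|\B'^+-\B'^-|\,\big(|\B'^+|+|\B'^-|\big)\,dS .
\]
The surface-current on a wall has modulus $|\B'^+-\B'^-|$. Mollifying $\B'$
therefore gives
\begin{equation}\label{eq:smoothing}
\cF\le\cE(\B').
\end{equation}

\begin{lemma}\label{lem:walls}
There are a piecewise smooth field $\B^1$ and finitely many disjoint closed
circular cylinders $Z_i\subset\supp\F(\B)$, with centers $x_i$, unit axes $\n_i$,
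radii $\rho_i$ and lengths $2\ell_i$, such that:
\begin{itemize}
\item[(a)] $\B^1=0$ inside a cylinder slightly wider than $Z_i$. The base of $Z_i$
centered at $x_i\pm\ell_i\n_i$ lies in a wall, and the outer trace of $\B^1$ on it
is a nonzero constant vector $\bb_i^\pm\perp\n_i$.
\item[(b)] If the bases are omitted from the surface integral, then
$\cE(\B^1)\le C\eps$.
\item[(c)] The thrusts $\tau_i^\pm=\frac12\pi\rho_i^2|\bb_i^\pm|^2$ satisfy
$\sum_i(\tau_i^++\tau_i^-)\rho_i/\ell_i\le\eps$.
\item[(d)] The loads $\f_i=(\tau_i^--\tau_i^+)\n_i$ satisfy
$\sum_i\uu(x_i)\cdot\f_i\le\Lambda(\F(\B))+C\eps$ for all $\uu\in\cM$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\F=\F(\B)$. Near a point where $\F\ne0$ we have $\B\ne0$, so
$\B=\nabla\alpha\times\nabla\beta$ for smooth Clebsch potentials. Since
$\F\perp\B$, a linear change of $(\alpha,\beta)$ with determinant $1$ gives
$|\B|^2\nabla\beta=\F$ at that point. By compactness, we can choose a grid step
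$h\le\eps^2$ with the following property. Every cube $V$ that meets
$\{|\F|\ge\eps\}$ lies in $\supp\F$, and has potentials on a neighborhood with
\[
\big||\B|^2\nabla\beta-\F\big|\le\eps .
\]
The other cubes carry a total force of at most $C\eps$, and we leave them
unchanged.

Fix such a cube $V$. Take a cutoff $0\le\chi\le1$ supported in its interior, equal
to $1$ on an open cube $V'$ with $|V\setminus V'|\le\eps|V|$. We use three small
parameters $\delta,\rho,\ell$, chosen in this order.

\emph{Flat pieces of flux surfaces.} On the surfaces $\{\beta\in\delta\Z\}$,
consider the vector measure
\[
\mu=\delta\,\chi\,|\B|^2\frac{\nabla\beta}{|\nabla\beta|}\,dS .
\]
By the coarea formula, $\mu$ and $|\mu|$ tend weakly to
$\chi|\B|^2\nabla\beta\,dx$ and $\chi|\B|^2|\nabla\beta|\,dx$ as $\delta\to0$. So for
small $\delta$ we have $|\mu|(V\setminus V')\le C\eps|V|$ and
\begin{equation}\label{eq:mu}
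\Big|\mu(V)-\int_V\F\Big|\le C\eps|V|,\qquad|\mu|(V)\le C|V| .
\end{equation}
By Vitali's theorem, finitely many disjoint closed balls in $V'$, with centers $q$
on these surfaces and radii $\rho_q\le\rho$, carry all of $|\mu|$ except
$C\eps|V|$. Using a cutoff in each ball, replace $\alpha$ and $\beta$ by their
first-order Taylor polynomials at $q$ within the distance $(1-\eps)\rho_q$.

This changes the potentials by $O(\rho)$ in $C^1$, on a set of volume $O(\rho)$.
Their $C^2$ norms stay bounded independently of $\delta$ and $\rho$. For small
$\rho$, the force therefore changes by less than $\eps|V|$ in $L^1$, and
Eq.~\ref{eq:mu} still holds. We keep the names $\alpha,\beta,\mu$ for the modified
objects and put $\hat\B=\nabla\alpha\times\nabla\beta$. The surfaces now contain
flat discs $\Delta_q$ of radii $(1-2\eps)\rho_q$, which carry all of $|\mu|$ except
$C\eps|V|$.

\emph{Concentration of the force.} Let $\eta_\ell$ be a mollifier supported in
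$(-\ell,\ell)$. There is a smooth $\delta$-periodic function $g$ with
\[
g''=1-\delta\sum_{k\in\Z}\eta_\ell(\cdot-k\delta),\qquad|g'|\le\delta,\qquad|g|\le\delta^2 .
\]
Set
\[
\tilde\B=\nabla\alpha\times\nabla\big(\beta+\chi g(\beta)\big)
=(1+\chi g')\hat\B+g\,\nabla\alpha\times\nabla\chi .
\]
Then $\curl\tilde\B=\curl\hat\B+\chi g''\,\nabla\beta\times\hat\B+O(\delta)$, and
\begin{align*}
\F(\tilde\B)={}&\big[\F(\hat\B)-\chi|\hat\B|^2\nabla\beta\big]
+\delta\chi|\hat\B|^2\nabla\beta\sum_k\eta_\ell(\beta-k\delta)\\
&+O\big(\delta(1+|g''(\beta)|)\big).
\end{align*}
The bracket has $L^1$ norm at most $C\eps|V|$. By the coarea formula, the last
term has $L^1$ norm $O(\delta)$, uniformly in $\rho$ and $\ell$. The $L^1$ norm of
the middle term tends to $|\mu|(V)$ as $\ell\to0$.

Near $\Delta_q$, use a direct orthonormal frame $(\e_1,\e_2,\n)$, with $\e_1$ along
$\B(q)$ and $\n$ along $\nabla\beta(q)$. Put $z=\n\cdot(x-q)$ and
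$\ell_q=\ell/|\nabla\beta(q)|$. On the slab $\Delta_q\times(-\ell_q,\ell_q)$, the
middle term has $L^1$ norm $|\mu|(\Delta_q)$. So the force outside the slabs is at
most $C\eps|V|$. Moreover $\tilde\B=b(z)\e_1$ near $\Delta_q$, where
$b=(1+g')|\B(q)|$, and
\begin{equation}\label{eq:jump}
\tfrac12\big(b(-\ell_q)^2-b(\ell_q)^2\big)=(\delta-2\ell)\,|\B(q)|^2\,(1+O(\delta)).
\end{equation}

\emph{Opening of gaps.} Before fixing $\ell$, choose cutoffs $\zeta_q$ equal to $1$
near $\Delta_q$ and supported where the potentials are affine. We take them
independent of $z$ for small $z$, and such that the annuli
$\{z=0,\ \zeta_q\ne0\}\setminus\Delta_q$ have total area at most $\eps|V|$. Let
$m_q(z)=\int_0^zb\,\mathbf 1_{(-\ell_q,\ell_q)}=O(\ell)$, and define near $\Delta_q$
\[
\B^1=\tilde\B+\curl(\zeta_qm_q\e_2)
=\big(1-\zeta_q\mathbf 1_{|z|<\ell_q}\big)\,b\,\e_1+m_q\nabla\zeta_q\times\e_2 .
\]
Elsewhere in $V$, let $\B^1=\tilde\B$. This field has walls at $z=\pm\ell_q$ and
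vanishes in slightly widened slabs. For $|z|>\ell_q$ it differs from $\tilde\B$ by
$O(\ell)$ in $C^1$. Over the annuli and for $|z|<\ell_q$, its force is at most
$C|b'|+O(1)$. So the annuli, with their jumps, contribute at most
$C\eps|V|+O(\ell)$ to $\cE$.

Finally, cover the $\Delta_q$, up to a total area $\eps|V|$, by finitely many
disjoint closed discs inside them. Let the $Z_i$ be the products of these discs
with $[-\ell_q,\ell_q]$. Then (a) and (b) hold, and so does (c) if the discs are
small. By Eqs.~\ref{eq:mu} and \ref{eq:jump},
\[
\Big|\sum_{x_i\in V}\f_i-\int_V\F\Big|\le C\eps|V|,\qquad\sum_{x_i\in V}|\f_i|\le C|V| .
\]
Replacing $\uu$ by a constant on each cube, we deduce (d) from
Lemma~\ref{lem:mono}(a).
\end{proof}

\subsubsection{Proof: a truss with triple junctions}\label{subsec:truss}

Call three coplanar unit vectors $\xi_1,\xi_2,\xi_3$ \emph{nonresonant} if
\begin{equation}\label{eq:nonres}
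|m_1\xi_1+m_2\xi_2+m_3\xi_3|\notin\{0,1\}\qquad\text{for all }m\in\Z^3\text{ with }|m|>1 .
\end{equation}
This holds for almost all angles between them. Indeed, if $m$ has at least two
nonzero entries, the squared length is a nonconstant analytic function of the
angles.

A \emph{network} is a finite family of smooth embedded arcs in $D$, disjoint except
at junctions. They cross the walls of $\B^1$ transversally and have no end on a
wall. Each arc has an arclength $s$, a unit tangent $\tg$ and a \emph{thrust}
$\tau(s)\ge0$ with $\sqrt\tau$ smooth. Near each end the arc is straight and $\tau$
is constant. The ends are of three kinds.
\begin{itemize}
\item At a \emph{free end}, $\tau=0$.
\item At a \emph{junction}, three arcs leave in nonresonant directions $\xi_k$, with
thrusts $\tau_k>0$ such that $\sum\tau_k\xi_k=0$.
\item The \emph{ports} are the points $x_i\pm\frac12\ell_i\n_i$. From each port one
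arc leaves in the direction $\mp\n_i$ with thrust $\tau_i^\pm$. It stays
$C^1$-close to the axis of $Z_i$ and ends at a junction near $x_i$.
\end{itemize}

\begin{lemma}\label{lem:network}
There is a network such that
\begin{equation}\label{eq:netcost}
\sum_{\rm arcs}\int\big(|\tau'\tg|_x+2w\tau|\tg'|\big)\,ds\le\Lambda(\F(\B))+C\eps .
\end{equation}
\end{lemma}

\begin{proof}
Consider finitely supported maps $\g:D\to\R^3$, with the norm $\sum_x|\g(x)|_x$. The
dual unit ball consists of all maps satisfying Eq.~\ref{eq:dualball}. A bar
$[x,y]\subset D$ of thrust $\tau\ge0$ exerts the force $\tau(x-y)/|x-y|$ at $x$, and
the opposite force at $y$. Apply Eq.~\ref{eq:HB} to the convex set obtained by
adding finitely many bars to the loads $\f_i$ at $x_i$. The inner infimum is
finite only if $\uu$ is monotone. By Lemma~\ref{lem:walls}(d), there is therefore a
finite truss whose residual load $\g$ satisfies
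\[
\sum_x|\g(x)|_x\le\Lambda(\F(\B))+C\eps .
\]

Replace each load $\f_i$ by the two bars from the ports to $x_i$, with thrusts
$\tau_i^\pm$. At each vertex $x$ with $\g(x)\ne0$, add a short segment in the
direction $\g(x)$, along which the thrust decreases from $|\g(x)|$ to $0$. Its
contribution to Eq.~\ref{eq:netcost} is arbitrarily close to $|\g(x)|_x$. Adding two
opposite segments of the same kind with tiny thrust, we may assume that $d\ge3$
segments meet at each vertex. Their outgoing vectors $\vv_k=\tau_k\xi_k$ have sum
zero.

We now split each vertex. Put $\mathbf s_k=\vv_1+\dots+\vv_k$. Perturb the $\vv_k$
slightly, keeping $\mathbf s_d=0$, so that the balanced triples
$(\mathbf s_{k-1},\vv_k,-\mathbf s_k)$, $2\le k\le d-1$, have nonresonant
directions. Place these triples at points $y_k$ near the vertex, with
$y_k-y_{k+1}$ a small positive multiple of $\mathbf s_k$. Join $y_k$ to $y_{k+1}$ by
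a segment of thrust $|\mathbf s_k|$. The remaining outgoing vectors are exactly
$\vv_1,\dots,\vv_d$.

Each original segment can be replaced by an arc with the new end data, close to
it in $C^2$ and with a thrust close in $C^1$. By small translations of the groups
of junctions, all junctions, ports and free ends are distinct and off the walls.
A last $C^2$-small perturbation away from the ends puts the arcs in general
position. In dimension three, this makes them disjoint, and transversal to the
walls. These changes have an arbitrarily small effect on Eq.~\ref{eq:netcost}.
\end{proof}

\subsubsection{Proof: magnetic bars and junctions}\label{subsec:beams}

The next lemma produces a field that behaves as a bundle of bars along a
direction field $\n$. We call it a \emph{beam}.

\begin{lemma}\label{lem:beam}
On an open set, let $a$ and $\phi$ be smooth real functions, with
$\nabla\phi=\kappa\n$, $\kappa>0$ and $|\n|=1$. Let $\vv\perp\n$ be a smooth unit
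field and $\h=\vv+i\,\n\times\vv$. There is a smooth complex function $c$, supported
in $\supp a$, with the following property. For
\[
\A_\lambda=\re\big[\big(\lambda^{-1}\kappa^{-1}a\h+\lambda^{-2}c\,\bar\h\big)e^{i\lambda\phi}\big],
\qquad\B_\lambda=\curl\A_\lambda,
\]
we have, locally uniformly, $\B_\lambda=\re(a\h e^{i\lambda\phi})+O(1/\lambda)$ and
\begin{equation}\label{eq:beam}
\big|\F(\B_\lambda)+\dive(\tfrac12a^2\n)\,\n\big|\le a^2|(\n\cdot\nabla)\n|+O(1/\lambda).
\end{equation}
Where $\kappa=1$ and $\n,\vv$ are constant, $c=0$ and
\begin{equation}\label{eq:plane}
\curl\B_\lambda-\lambda\B_\lambda=\re\big[-i(\n\cdot\nabla a)\,\h\,e^{i\lambda\phi}\big]+O(1/\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The operator $i\,\n\times$ has eigenvalues $1,-1,0$ on the basis $\h,\bar\h,\n$. Hence
$\B_\lambda=\re[(a\h+\lambda^{-1}Y_1+\lambda^{-2}Y_2)e^{i\lambda\phi}]$, where
$Y_1=\curl(a\h/\kappa)-\kappa c\,\bar\h$ and $Y_2=\curl(c\,\bar\h)$. Then
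\begin{gather*}
\curl\B_\lambda-\lambda\kappa\B_\lambda=\re(Ge^{i\lambda\phi})+O(1/\lambda),\\
G=\curl(a\h)+\kappa\,(i\,\n\times Y_1-Y_1).
\end{gather*}
The function $c$ contributes $2\kappa^2c\,\bar\h$ to $G$. We choose it so that
$G=p\h+q\n$ for some complex functions $p,q$. In the constant case,
$\curl(a\h)$ is $-i(\n\cdot\nabla a)\h$ plus a multiple of $\n$, which gives $c=0$
and Eq.~\ref{eq:plane}.

With $\theta=\lambda\phi$, the force is, up to $O(1/\lambda)$,
\[
\re(p\h e^{i\theta})\times\re(a\h e^{i\theta})+\re(qe^{i\theta})\ \n\times\re(a\h e^{i\theta}).
\]
The first term is parallel to $\n$ and independent of $\theta$. The second is
orthogonal to $\n$. Its modulus is at most $|qa|$, which is twice the modulus of
its mean.

It remains to identify the mean force. The stress
$T(\B_\lambda\otimes\B_\lambda)$ tends weakly to $-\frac12a^2\n\otimes\n$. So the mean
force is $-\dive(\frac12a^2\n)\n-\frac12a^2(\n\cdot\nabla)\n$, and Eq.~\ref{eq:beam}
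follows.
\end{proof}

Where three balanced beams overlap and end, their mean forces cancel, but
oscillating cross terms remain. We remove them by concentrating the current that
is not parallel to $\B$ near straight field lines normal to the plane of the
junction.

\begin{lemma}\label{lem:junction}
Let $\xi_1,\xi_2,\xi_3$ be nonresonant unit vectors orthogonal to a unit vector
$\e$, with $\sum\tau_k\xi_k=0$ and $\tau_k>0$. Near a closed ball $U$, let
$\B_{k,\lambda}$ be beams with $\nabla\phi_k=\xi_k$, $\vv=\e$ and amplitudes $a_k$.
Suppose that
\[
\xi_k\cdot\nabla a_k=\tau_k\,\omega/a_k+\epsilon_k,
\]
where $\omega$ is smooth, is supported in the interior of $U$, and all $a_k$ are
positive on $\supp\omega$. For every $\delta>0$ there are smooth divergence-free
fields $\W_\lambda$, supported in $\supp\omega$, such that
\[
\limsup_{\lambda\to\infty}\int_U\Big|\F\Big(\sum_k\B_{k,\lambda}+\W_\lambda\Big)\Big|
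\le\delta+\sum_{k,l}\int_U|\epsilon_ka_l| .
\]
\end{lemma}

\begin{proof}
For $\theta\in(\R/2\pi\Z)^3$, let $\B^0(x,\theta)=\sum_k\re(a_k\h_ke^{i\theta_k})$. Then
\[
\e\times\B^0=-\sum_ka_k\sin\theta_k\ \xi_k .
\]
Fix a small $t>0$ and put $\theta_k^*(x)=\arcsin(t\tau_k/a_k(x))$ near $\supp\omega$.
By the balance of thrusts, $\e\times\B^0$ vanishes at $\theta=\pm\theta^*$.

Let $K_N=\sum_m\hat K_N(m)e^{im\cdot\theta}$ be the Fej\'er kernel in three variables,
and $k_N=\hat K_N(1,0,0)$. Define the real trigonometric polynomial
\[
\nu(x,\theta)=\frac{\omega}{2tk_N}\big(K_N(\theta-\theta^*)-K_N(\theta+\theta^*)\big).
\]
The kernel $K_N$ is nonnegative, has mean $1$ and concentrates at $0$, and
$k_N\to1$. So we can fix $N$ such that
\begin{equation}\label{eq:fejer}
\int_U\big\langle|\nu|\,|\e\times\B^0|\big\rangle\,dx\le\delta .
\end{equation}
The mean of $\nu$ is zero, and its coefficient of $e^{i\theta_k}$ is
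$-i\tau_k\omega/a_k$. Since $2\e=\h_k+\bar\h_k$, we can write
\[
\nu\,\e-\sum_k\re\Big[-i\frac{\tau_k\omega}{a_k}\h_ke^{i\theta_k}\Big]
=\sum_m\re\big(Y_m(x)e^{im\cdot\theta}\big),
\]
with a finite sum over $m\ne0$. Put $\xi(m)=\sum m_k\xi_k$. Each term either has
$m\cdot\theta=\theta_k$ and $Y_m$ parallel to $\bar\h_k$, or has $|m|>1$ and $Y_m$
parallel to $\e$.

On the complexified plane $\xi(m)^\perp$, which contains $Y_m$, the operator
$H_m=i\,\xi(m)\times$ has eigenvalues $\pm|\xi(m)|$. In the first case
$H_mY_m=-Y_m$. In the second, neither $0$ nor $1$ is an eigenvalue, by
Eq.~\ref{eq:nonres}. So we can solve $(H_m-1)H_mX_m=Y_m$, with $X_m$ smooth and
supported in $\supp\omega$. Set
\[
\W_\lambda=\lambda^{-2}\curl\sum_m\re\big(X_me^{i\lambda m\cdot\phi}\big)=O(1/\lambda),
\qquad\phi=(\phi_1,\phi_2,\phi_3).
\]
By Eq.~\ref{eq:plane}, the total field $\B_\lambda=\B^0+O(1/\lambda)$ satisfies, at
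$\theta=\lambda\phi$,
\[
\curl\B_\lambda-\lambda\B_\lambda=\nu\,\e+\sum_k\re(-i\epsilon_k\h_ke^{i\theta_k})+O(1/\lambda).
\]
Take the cross product with $\B_\lambda$. Since $\xi(m)\ne0$ for all $m\ne0$, the
phases $\lambda\phi$ become equidistributed. The integral of
$|\nu|\,|\e\times\B^0|$ thus tends to the left-hand side of Eq.~\ref{eq:fejer}.
\end{proof}

\subsubsection{Proof: assembling the field}\label{subsec:assembly}

Fix $\B^1$ and the network $\Gamma$ of Lemma~\ref{lem:network}. We choose new small
parameters $\delta,\varsigma,r,1/\lambda$, in this order.

\emph{Profile of the beams.} Write $y=(y',y_3)$. The function
$\omega_0=\pi^{-2}(1-|y|^2)^{-1/2}$ on the unit ball has integral $1/\pi$ on every
chord. Choose a smooth radial function $0\le\omega\le\omega_0$, compactly supported
in that ball, with $\int(\omega_0-\omega)\le\delta$. Let
$\chi=\chi_1(|y'|)\chi_2(y_3)$ be a cutoff equal to $1$ near
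$\supp\omega+\R_+\e_3$. We take $\chi_1$ supported in $[0,1)$, and $\chi_2$
nondecreasing and zero for $y_3\le-1$. Put
\[
\Pi(y)=\chi(y)^2\Big(\delta+\int_{-\infty}^{y_3}\omega(y',s)\,ds\Big)\le1 .
\]
Then $\sqrt\Pi$ is smooth, and $\Pi$ equals a function $\Pi_\infty(|y'|)$ for
$y_3\ge1$. Moreover,
\begin{equation}\label{eq:profile}
\partial_3\sqrt\Pi=\frac{\omega}{2\sqrt\Pi}+\sqrt\delta\,\partial_3\chi,\qquad
\int_{|y'|<1}\Big|\Pi_\infty-\frac1\pi\Big|\,dy'\le(1+\pi)\delta .
\end{equation}

\emph{Removing the field near $\Gamma$.} Let $q$ be an end of an arc, or a point
where an arc crosses a wall. Near $q$, the field $\B^1$ has the piecewise smooth
potential
\[
\A(x)=\int_0^1t\,\B^1(q+t(x-q))\times(x-q)\,dt .
\]
Subtract $\curl(\zeta\A)$, where $\zeta$ is a cutoff at distance $\varsigma$ from $q$.
The field becomes zero near $q$. It stays bounded, with gradient
$O(1/\varsigma)$, so $\cE$ changes by $O(\varsigma^2)$. It still vanishes inside
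slightly widened cylinders $Z_i$. For $q\in Z_i$ this follows from the formula
for $\A$ and convexity; otherwise the modification takes place away from $Z_i$.

The field is now smooth near $\Gamma$, and zero near the ends and near each set
$\Gamma\cap Z_i$. Around an arc, let $d$ be the distance to it. The homotopy
formula for the retraction along normal segments gives a potential $\A=O(d)$,
which vanishes at $x$ if the field vanishes on the normal segment to $x$. Subtract
$\curl(\zeta(d/r)\A)$, where $\zeta=1$ on $[0,3]$ and $\zeta=0$ on $[4,\infty)$. This is
a bounded field with gradient $O(1/r)$ on a volume $O(r^2)$, so $\cE$ changes by
$O(r)$. For small $r$, the resulting field $\B^2$ vanishes inside every $Z_i$ and
within the distance $3r$ of $\Gamma$.

\emph{Beams along the arcs.} Near an arc, let $s$ be the arclength of the nearest
point. We use Lemma~\ref{lem:beam} with
\[
\phi=s+\text{constant},\qquad a^2=2\tau(s)\,r^{-2}\,\Pi_\infty(d/r).
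\]
Here $\n=\tg(s)$, $\dive\n=0$ and $\n\cdot\nabla d=0$. By Eqs.~\ref{eq:beam} and
\ref{eq:profile}, as $\lambda\to\infty$ and then $r\to0$, the cost of these beams is
at most $1+O(\delta)$ times the left-hand side of Eq.~\ref{eq:netcost}.

\emph{Junctions.} Near a junction $q$, we take $\vv$ equal to a common normal $\e$
to its plane. Replacing $(\phi,\h)$ by $(-\phi,\bar\h)$ does not change a beam
there, so we may assume $\nabla\phi_k=\xi_k$. We terminate the beams by
\[
a_k^2=2\tau_k\,r^{-2}\,\Pi\big((x-q)/r\big),
\]
written in a frame whose third axis is $\xi_k$. They overlap only in a ball of
radius $O(r)$. Because $\omega$ is radial, Eq.~\ref{eq:profile} shows that
Lemma~\ref{lem:junction} applies with the same function $r^{-3}\omega((x-q)/r)$ for
the three beams, and with $\epsilon_k=\sqrt{2\tau_k\delta}\,r^{-2}\partial_3\chi$. After
adding $\W_\lambda$, the junction costs $O(\sqrt\delta)$, uniformly in $r$.

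\emph{Ports.} We widen the beam between a port and the adjacent base of $Z_i$. Let
$\tau,\bb$ be the thrust and the outer field of that base. Use coordinates
$(x',z)$ in which the base is centered at $0$ and the port is at $z=\ell_i/2$. Fix a
smooth nonincreasing function $\psi$ that equals $1$ near $0$, is positive on
$[0,1)$ and vanishes on $[1,\infty)$. Put
\[
\varrho(z)=r+(\rho_i-r)\,\psi(2z/\ell_i),\qquad X=\varrho'/\varrho .
\]
Let $\phi(x',z)$ be the image of $z$ under the flow of $X$ at time $|x'|^2/2$. Then
\[
\nabla\phi=\partial_z\phi\,\big(X(z)x',1\big),\qquad\partial_z\phi>0,
\]
and $\phi=z$ both near the base and for $z\ge\ell_i/2$. Define $a\ge0$ by
\[
\tfrac12a^2\n=\tau\varrho^{-2}\,\Pi_\infty(|x'|/\varrho)\,\big(X(z)x',1\big).
\]
These data join smoothly with those of the arc, for a suitable constant in its
phase. We choose $\vv=\bb/|\bb|$ near the base. As each beam occupies a
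topological cylinder, $\vv$ can be interpolated between its two ends.

The field $\frac12a^2\n$ is divergence-free, with flux $\tau\int\Pi_\infty\le2\tau$. Its
integral curves $z\mapsto(\varrho(z)y',z)$, $|y'|<1$, have total curvature at most
$\int|\varrho''|\le C\rho_i/\ell_i$. Hence
\[
\int a^2|(\n\cdot\nabla)\n|\le C\tau\rho_i/\ell_i .
\]
By Eq.~\ref{eq:beam} and Lemma~\ref{lem:walls}(c), all the widened parts together
cost at most $C\eps$.

Other arcs may pass through a widened part. We multiply its amplitude by a cutoff
that vanishes within the distance $3r$ of these arcs and equals $1$ beyond $4r$.
These arcs avoid a fixed ball around the port, outside which the widened part has
amplitude bounded independently of $r$. The new term $\dive(\frac12a^2\n)$ is
$O(1/r)$ on a volume $O(r^2)$, and costs $O(r)$.

\emph{Bases.} On a base, $\phi=0$, so $\A_\lambda(x',0)$ is $O(1/\lambda)$ in $C^2$. For
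$z<0$ we continue the potential by $\zeta(z)\A_\lambda(x',0)$, where $\zeta(0)=1$ and the
support of $\zeta$ is too short to reach another beam. This costs $O(1/\lambda)$.

Up to $O(1/\lambda)$, and except on an area $O(\varsigma^2)$ where they stay bounded,
the two traces of the total field on the base are $\bb$ and $a\,\bb/|\bb|$. Here
$a^2=\pi|\bb|^2\,\Pi_\infty(|x'|/\rho_i)$. The corresponding term of $\cE$ is
$\int w\,\big||\bb|^2-a^2\big|$, which is $O(\delta)$ by Eq.~\ref{eq:profile}.

\emph{Conclusion.} Let $\B^3$ be the sum of $\B^2$, the curls of all the beam
potentials, and the fields $\W_\lambda$. It is compatible and piecewise smooth. The
oscillating parts meet each other only at the junctions, and meet the support of
$\B^2$ only on the bases. So we have counted every contribution, and
\[
\limsup_{r\to0}\ \limsup_{\lambda\to\infty}\ \cE(\B^3)
\le\Lambda(\F(\B))+C\eps+O(\sqrt\delta)+O(\varsigma^2).
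\]
Use Eq.~\ref{eq:smoothing}, and let $\varsigma$, $\delta$ and finally $\eps$ tend to
$0$. This proves Lemma~\ref{lem:core}, and with it that $\cF$ equals the
right-hand sides of Eqs.~\ref{eq:relax} and \ref{eq:dual}.

\subsection{From 3D currents to current-sheets}\label{subsec:sheets}

It remains to prove Eq.~\ref{eq:sheet}. We first allow discontinuous competitors in
the convex problem.

\begin{lemma}\label{lem:rough}
Let $\B$ be a bounded compatible field, and let $R\ge0$ be bounded with compact
support in $D$. If $\f=\dive T(\B\otimes\B+R)$ is a finite measure, then
$\cF\le\int|d\f|_x$.
\end{lemma}

\begin{proof}
For a mollifier $\eta$, put $\B_\eta=\B*\eta\in\cA$ and
$R_\eta=(\B\otimes\B+R)*\eta-\B_\eta\otimes\B_\eta$. By Jensen's inequality,
$R_\eta\ge0$. Let $0\le\chi\in C_c^\infty(D)$ equal $1$ near the supports of $\J_0$,
$\B-\B_0$ and $R$. For $\eta$ of small radius,
\[
\F(\B_\eta)+\dive T(\chi R_\eta)=\f*\eta+T(R_\eta)\nabla\chi .
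\]
As the radius tends to $0$, $R_\eta\to0$ uniformly on $\supp\nabla\chi$. We conclude by
Eq.~\ref{eq:relax}.
\end{proof}

For $\B=\BS(\jj)$, the jump of the Maxwell stress across $S$ gives
$\dive T(\B\otimes\B)=\LL(\jj)\,dS$. So no sheet does better than $\cF$. The next
lemma gives the converse and completes the proof of Theorem~\ref{th:main}.

\begin{lemma}\label{lem:sheets}
For $\B\in\cA$ and $\eps>0$, there is $(S,\jj)\in\cS$ such that
$\int_S|\LL(\jj)|_x\,dS\le\|\F(\B)\|+\eps$.
\end{lemma}

\begin{proof}
Let $\J=\curl\B$, so that $\B=\BS(\J)$. Choose smooth bounded open sets with
$\supp\J\subset U\Subset U'\Subset D$, and let $\delta>0$.

\emph{Loops.} We decompose $\J$ into its lines, in the spirit of \cite{Smirnov}. Let
$c_x$ be the integral curve of $\J$ starting at $x$. The flow preserves volume. So
for any time $\Theta$ and any continuous $G(x,v)$, positively homogeneous of
degree $1$ in $v$,
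\[
\int G(x,\J)\,dx=\frac1\Theta\int_U\int_0^\Theta G(c_x,\dot c_x)\,dt\,dx .
\]
Replace the integral over $U$ by a Riemann sum. Close each curve by a path of
bounded length in $U$, which contributes $O(1/\Theta)$, then smooth and perturb the
curves. We obtain a sequence of finite systems $\Gamma$ of disjoint smooth embedded
loops in $U$, carrying currents $I>0$, such that
$\int_\Gamma IG(x,\tg)\,ds\to\int G(x,\J)\,dx$ for all $G$.

Let $\B_\Gamma$ be the field of $\Gamma$. Let $y$ be a random vector whose density is
a mollifier $\eta$, and put $\bar\B=\B_\Gamma*\eta$. Choosing first $\eta$ and then
$\Gamma$, we get $\int_\Gamma I\,ds\le\int|\J|+1$ and
\begin{equation}\label{eq:loops}
|\bar\B-\B|\le\delta,\qquad
\mathbb E\int_{\Gamma+y}I\,|\tg\times\bar\B|_x\,ds\le\|\F(\B)\|+\delta .
\end{equation}
Take $N$ independent translates $\Gamma^k=\Gamma+y_k$, with currents $I/N$. They are
almost surely disjoint. Let $d_l$ be the distance to $\Gamma^l$. With constants
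independent of $N$ and $x$,
\[
\mathbb P(d_l(x)<t)\le Ct^2,\qquad\int_{\Gamma^l}|x-z|^{-2}\,ds(z)\le C/d_l(x).
\]
In particular $1/d_l(x)$ has a bounded moment of order $3/2$. By the law of large
numbers, the field produced at a point of $\Gamma^k$ by the other translates tends
to $\bar\B$ in mean, uniformly in that point.

\emph{Tubes.} Put $\rho_0=N^{-3/4}$, and $m=\min(\rho_0,\min_{l\ne k}d_l)$ on
$\Gamma^k$. Whitney regularization of this $1$-Lipschitz function, followed by a
smooth truncation, gives a smooth radius $\rho$. It satisfies $m/C\le\rho\le m/4$
and $|\rho^{(i)}|\le C_i\rho^{1-i}$ with absolute constants, and $\rho'=0$ where
$m=\rho_0$.

Replace each loop $c$ by the torus swept by the closed curves
$c+\rho(\n_1\cos\theta+\n_2\sin\theta)$, where $(\n_1,\n_2)$ is a smooth periodic
normal frame. Spread its current uniformly over $\theta$. For large $N$ these tori
are disjoint, and they carry a smooth divergence-free current $\jj$. The velocity
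of each curve differs from $\tg$ by at most $C(\rho_0+|\rho'|)$.

Each translate carries a current of order $1/N$. So it suffices to show that the
errors in the force per unit current tend to $0$ in mean, after integration along
$\Gamma^k$. There are three of them.
\begin{itemize}
\item The traces on the tubes of $\Gamma^k$ of their own field are at most
$C/(N\rho)$. For the part within a distance of order $\rho$, this follows by
rescaling from the classical gradient bound for a smooth single-layer potential.
For the rest it follows from the size of the kernel. We have
$\mathbb E[1/(N\rho)]\le C(1/(N\rho_0)+\rho_0)\to0$.
\item On the circle around $x\in\Gamma^k$, the field of the tubes of $\Gamma^l$ differs
from that of the loops at $x$ by at most
\[
\frac CN\int_{\Gamma^l}\Big(\frac{\min(\rho_0,|x-z|)}{|x-z|^3}
+\frac{\rho_0+|\rho'(z)|}{|x-z|^2}\Big)\,ds(z).
\]
As $x-z$ has a bounded density, the terms without $\rho'$, summed over $l$, have
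mean $O(\rho_0\log(1/\rho_0))$. In the remaining term we integrate over $x$ first
and exchange the roles of $k$ and $l$. This leaves the integral along $\Gamma^k$ of
\begin{equation}\label{eq:holder}
\mathbb E\Big[|\rho'|\,\frac1N\sum_{l\ne k}\frac1{d_l}\Big]
\le C\,\mathbb P(m<\rho_0)^{1/3}\le C(N\rho_0^2)^{1/3}\to0 .
\end{equation}
\item The change of velocity on $\Gamma^k$ itself gives an error bounded by
$C\rho_0$ and by the quantity in Eq.~\ref{eq:holder}.
\end{itemize}
Thus the mean of $\int|\LL(\jj)|_x\,dS$ tends to the mean in Eq.~\ref{eq:loops}. Also
$\BS(\jj)\to\bar\B$ in probability, uniformly on a fixed neighborhood of
$\partial U'$. By Markov's inequality, some realization has cost at most
$\|\F(\B)\|+2\delta$ and satisfies $|\BS(\jj)-\B|\le2\delta$ on that neighborhood.

\emph{Exact field.} The difference $\BS(\jj)-\B$ is divergence-free everywhere, and
harmonic near $\partial U'$. Let $p$ be a harmonic function in $U'$ whose gradient has the same normal
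component on $\partial U'$. Schauder estimates give $|\nabla p|\le C'\delta$, with $C'$
independent of $\delta$. Consider the field equal to $\BS(\jj)-\nabla p$ in $U'$ and to
$\B$ outside. It is compatible, and it is generated by the tubes together with a
smooth sheet of size $O(\delta)$ on $\partial U'$. Since $\int|\jj|\,dS$ is bounded
independently of $\delta$, the cost increases by $O(\delta)$.
\end{proof}

\section{Example of cost function: moving the force to one anchor}\label{sec:anchor}

The force cannot be made small everywhere. For $R_0>0$, the field
\begin{equation}\label{eq:u0}
\uu_0=\frac{x}{\max(R_0,|x|)}
\end{equation}
has $Q(\uu_0)=I/(2R_0)$ for $|x|<R_0$, and $Q(\uu_0)=x\otimes x/|x|^3$ for $|x|>R_0$. So
$\int|\F(\B)|$ is at least the magnetic energy in that ball divided by $R_0$.
The next result shows that the place where this force acts can be chosen freely.

\begin{theorem}\label{th:anchor}
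Let $D$ be connected and let $\Omega\subset D$ be any open ball. There is a constant
$C_\Omega$ such that, for every $\eps>0$, some $\B\in\cA$ satisfies
\[
\int_{D\setminus\Omega}|\curl\B\times\B|\le\eps,\qquad
\int_\Omega|\curl\B\times\B|\le C_\Omega .
\]
The same holds for the force $\LL(\jj)$ of some $(S,\jj)\in\cS$.
\end{theorem}

For instance, $D$ may be an arbitrarily thin shell around a given CWS. When $D$ is
bounded, the virial theorem shows that the energy stays bounded as $\eps\to0$.

\begin{proof}
Fix an open ball $\Omega'\Subset\Omega$. We shall find $R\in\cR$ such that
$\F(\B_0)+\dive T(R)$ has compact support in $\Omega$.

We first ignore the sign of $R$. Call an open subset of $D$ \emph{good} if every test
field on it can be written $\dive\sigma+\f$, with $\sigma\in C_c^\infty(D)$ symmetric and
$\f\in C_c^\infty(\Omega')$. By a partition of unity, the union $G$ of all good sets is
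good, and it contains $\Omega'$. Let $x\in D$ lie in the closure of $G$. There is a
basis of vectors $\xi$ with $x+\xi\in G$ and $[x,x+\xi]\subset D$. For a test function
$a$ supported near $x$,
\[
\big(a(y)-a(y-\xi)\big)\,\xi=\dive\Big(\xi\otimes\xi\int_0^1a(y-t\xi)\,dt\Big).
\]
Hence $x\in G$, and $G=D$ by connectedness. We can thus write
$\F(\B_0)=\dive\sigma+\f$ as above.

Next we build a stress that carries no force and restores the sign. For any
smooth function $\varphi$, the matrix $M=\nabla^2\varphi+(\Delta\varphi)I$ satisfies
\[
T(M)=\nabla^2\varphi-(\Delta\varphi)I,\qquad\dive T(M)=0 .
\]
Choose a smooth bounded connected open set $U\Subset D$ containing $\supp\sigma$ and
$\overline{\Omega'}$. A lemma of Fursikov and Imanuvilov (\cite[Lemma 1.1]{FI}; see also
\cite[Lemma 2.68]{Coron}) gives $\psi\in C^\infty(\overline U)$ with $\psi>0$ in $U$, $\psi=0$
on $\partial U$, and $\nabla\psi\ne0$ on $\overline U\setminus\Omega'$. Take
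$\varphi=e^{-k/\psi}$ in $U$ and $\varphi=0$ outside. Then $\varphi\in C_c^\infty(D)$, and in $U$
\[
M=k\psi^{-4}\varphi\,\big[k\big(\nabla\psi\otimes\nabla\psi+|\nabla\psi|^2I\big)+O(1)\big].
\]
For large $k$, this is positive definite on $U\setminus\Omega'$.

Let $0\le\chi\in C_c^\infty(\Omega)$ equal $1$ on $\Omega'$, and put
\[
R=-\sigma+(\tr\sigma)I+t_1M+t_2\chi I .
\]
For large $t_1$, we have $R\ge0$ outside $\Omega'$. For large $t_2$, we then have $R\ge0$
everywhere. Moreover
\[
\F(\B_0)+\dive T(R)=\f-\tfrac12t_2\nabla\chi=:\g
\]
has compact support in $\Omega$. Put $C_\Omega=\int|\g|+1$. Apply Theorem~\ref{th:main} with
$|\cdot|_x=w(x)|\cdot|$, where $w\ge1$ is continuous, equals $1$ on $\supp\g$, and is at
least $C_\Omega/\eps$ outside $\Omega$. Then $\cF<C_\Omega$, which gives both bounds.
\end{proof}

\section{Stellarators of large aspect ratio}\label{sec:thin}

\subsection{Setup and result}

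Let $\gamma$ be a smooth closed embedded curve, with arclength $s$ and unit tangent
$\tg$. Let $\B_T$ be a vacuum field near $\gamma$, with $\B_T=b(s)\tg$ on $\gamma$ and $b>0$.
The plasma $P_a$ is the closed tube of radius $a$ around $\gamma$. We denote by $\cF(a)$
the least force for $D=\R^3\setminus P_a$ and the Euclidean norm. The competitors are
all smooth, compactly supported, divergence-free fields equal to $\B_T$ near $P_a$.

\begin{theorem}\label{th:thin}
Let $R_\gamma$ be the radius of the smallest ball containing $\gamma$. As $a\to0$,
\[
\frac{\pi}{R_\gamma}\int_\gamma b^2\,ds-o(1)\ \le\ \frac{\cF(a)}{a^2\log(1/a)}\ \le\
\pi\int_\gamma\big|(b^2\tg)'\big|\,ds+o(1).
\]
For a circle of radius $R_\gamma$ and constant $b$, the two bounds agree:
\[
\cF(a)\sim2\pi^2b^2a^2\log(R_\gamma/a).
\]
\end{theorem}

\begin{remark}
In the circular case, the usual poloidal winding on $\partial P_a$ bears a total force
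equivalent to $2\pi^2b^2aR_\gamma$. At aspect ratio $A=R_\gamma/a$, the best possible
reduction is therefore by the factor $(1+o(1))\,A/\log A$.
\end{remark}

Within a small distance $d_0$ of $\gamma$, write $x=\gamma(s)+x_\perp$. Put $d=|x_\perp|$,
$\e_d=x_\perp/d$, $\e_\theta=\tg\times\e_d$ and $H=1-\tg'\cdot x_\perp$. If $\theta$ is measured from a
parallel normal frame, $(s,d,\theta)$ are local orthogonal coordinates with scale
factors $(H,1,d)$.

\subsection{Lower bound}

Place the origin at the center of the smallest ball. Fix $R_0>R_\gamma$ and
$0<c<1/R_0$. Let $f=\log(d_0/\max(a,d))$ for $d<d_0$, and $f=0$ elsewhere. With $\uu_0$ as in
Eq.~\ref{eq:u0}, consider the Lipschitz field $\uu=\uu_0+cf\,x_\perp$.

Since $f\,d\le d_0$, we have $|\uu|\le1$ if $d_0$ is small, independently of $a$. Using
$\nabla x_\perp=I-\tg\otimes\tg/H$, we find for $d<d_0$
\[
Q(\uu)=\frac I{2R_0}+cf\,\tg\otimes\tg
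+c\,\mathbf 1_{d>a}\Big(\e_d\otimes\e_d-\frac I2\Big)+O(d_0)\ \ge\ cf\,\tg\otimes\tg,
\]
again if $d_0$ is small. Elsewhere $Q(\uu)=Q(\uu_0)\ge0$. By Eq.~\ref{eq:virial}, every
competitor satisfies
\[
\int|\F(\B)|\ \ge\ c\log\frac{d_0}a\int_{P_a}(\B_T\cdot\tg)^2 .
\]
The last integral is $\pi a^2\int_\gamma b^2\,ds+O(a^3)$. Let $a\to0$, and then
$c\to1/R_\gamma$.

\subsection{Upper bound}

We use Lemma~\ref{lem:rough}. The competitor imitates the classical force-free
helical winding \cite{Furth}, with a poloidal field outside the tube that balances
the axial field inside. We place the sheet at $d=a$. This gives a bound for every
tube of smaller radius, which is enough because $a^2\log(1/a)$ is continuous.

The homotopy formula along normal segments gives a smooth potential
$\A=\frac12b\,\tg\times x_\perp+O(d^2)$ for $\B_T$. Let $\chi(d)\ge0$ be a fixed cutoff, equal to $1$
near $0$ and supported in $[0,d_0)$. For $d<a$, take $\B=\B_T$ and $R=0$. For $d>a$, take
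\[
\B=\curl\Big(\frac{a^2\chi}{d^2}\A\Big),\qquad R=m\,\e_\theta\otimes\e_\theta,\qquad
m=\frac{a^2}{d^2}\,\frac{\chi b^2}{H}.
\]
The potential is continuous, so $\B$ is divergence-free. There is no force for
$d<a$.

For $d>a$, the identity $d^{-2}\tg\times x_\perp=\nabla\theta$ gives $\B=O(a^2/d)$ and
$\nabla\B=O(a^2/d^2)$. Hence $\F(\B)$ has total mass $O(a^3)$ there. On $d=a$, the traction
$T(\B\otimes\B+R)\e_d$ equals $-\frac12b^2\e_d+O(a)$ on both sides. So the surface force has
mass $O(a^2)$.

Finally, $\dive(m\e_\theta)=0$ and $(\e_\theta\cdot\nabla)\e_\theta=-\e_d/d$. Therefore, for $d>a$,
\[
\dive T(R)=-\frac md\,\e_d-\frac12\nabla m
=-\frac{a^2}{2d^2}\nabla\frac{\chi b^2}H
=-\frac{a^2}{2d^2}\big((b^2\tg)'+O(d)\big).
\]
The mass of this term is $\pi a^2\log(1/a)\int_\gamma|(b^2\tg)'|\,ds+O(a^2)$. This completes the
proof of Theorem~\ref{th:thin}.

\section{Summary, conclusions and future work}\label{sec:summary}

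The least total Laplace force needed to generate a given field from a given coil
region is the value of a convex problem (Eq.~\ref{eq:relax}). Its dual
(Eq.~\ref{eq:dual}) supplies lower bounds valid for every winding surface and every
volume current, and the best of these bounds is exact. A numerical design can
therefore be compared with an absolute limit. The same formula shows that the
unavoidable force can be gathered in one ball (Theorem~\ref{th:anchor}), and gives
its size at large aspect ratio (Theorem~\ref{th:thin}).

The results have three limitations. First, our nearly optimal currents are not
practical coils: the construction bounds neither the current density nor the
peak field, and the constant $C_\Omega$ may be very large. It would be useful to know
how fast $\cF$ is approached as bounds on these quantities are relaxed. Second, the
surfaces in Eq.~\ref{eq:sheet} have many components. The value $\cF$ is a lower bound
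for a single toroidal CWS, but we do not know whether one torus can reach it.
Third, the proof uses the $L^1$ norm in an essential way. For volume currents,
whether the relaxation remains exact for the mean-square or the peak force
density is left open.

\begin{thebibliography}{99}

\bibitem{Merkel} P.~Merkel. Solution of stellarator boundary value problems with
external currents. \emph{Nucl. Fusion} 27:867, 1987.

\bibitem{Landreman} M.~Landreman. An improved current potential method for fast
computation of stellarator coil shapes. \emph{Nucl. Fusion} 57:046003, 2017.

\bibitem{RV} R.~Robin and F.~Volpe. Minimization of magnetic forces on stellarator
coils. \emph{Nucl. Fusion} 62:086041, 2022. arXiv:2103.13195.

\bibitem{Hurwitz} S.~Hurwitz, M.~Landreman et al. Electromagnetic coil optimization
for reduced Lorentz forces. arXiv:2410.09337, 2024.

\bibitem{Fu2} L.~Fu et al. A flexible and differentiable coil proxy for stellarator
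equilibrium optimization. arXiv:2510.16243, 2025.

\bibitem{Fu} L.~Fu, E.~J. Paul, A.~A. Kaptanoglu and A.~Bhattacharjee. Global
stellarator coil optimization with quadratic constraints and objectives.
arXiv:2408.08267, 2024.

\bibitem{Furth} H.~P. Furth, M.~A. Levine and R.~W. Waniek. Production and use of
high transient magnetic fields. II. \emph{Rev. Sci. Instrum.} 28:949, 1957.

\bibitem{Parker} E.~N. Parker. Reaction of laboratory magnetic fields against their
current coils. \emph{Phys. Rev.} 109:1440, 1958.

\bibitem{Tsutsui} H.~Tsutsui, S.~Nomura and R.~Shimada. Optimization of SMES coil by
using virial theorem. \emph{IEEE Trans. Appl. Supercond.} 12:800, 2002.

\bibitem{CC} D.~Chae and P.~Constantin. Remarks on a Liouville-type theorem for
Beltrami flows. \emph{Int. Math. Res. Not.} 2015:10012, 2015.

\bibitem{CS} A.~Choffrut and L.~Sz\'ekelyhidi Jr. Weak solutions to the stationary
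incompressible Euler equations. \emph{SIAM J. Math. Anal.} 46:4060, 2014.
arXiv:1401.4301.

\bibitem{DS} C.~De Lellis and L.~Sz\'ekelyhidi Jr. Dissipative continuous Euler
flows. \emph{Invent. Math.} 193:377, 2013.

\bibitem{BMMS} G.~Bouchitt\'e, O.~Mattei, G.~W. Milton and P.~Seppecher. On the forces
that cable webs under tension can support and how to design cable webs to channel
stresses. \emph{Proc. R. Soc. A} 475, 2019. arXiv:1810.12421.

\bibitem{Smirnov} S.~K. Smirnov. Decomposition of solenoidal vector charges into
elementary solenoids, and the structure of normal one-dimensional flows.
\emph{St. Petersburg Math. J.} 5:841, 1994.

\bibitem{FI} A.~V. Fursikov and O.~Yu. Imanuvilov. \emph{Controllability of Evolution
Equations}. Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Coron} J.-M. Coron. \emph{Control and Nonlinearity}. Mathematical Surveys and
Monographs 136, American Mathematical Society, 2007.

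\end{thebibliography}
\end{document}
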